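# Critical behavior of the solution time at the dynamical transition of vertex-cover backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backtracking algorithm of Weigt and Hartmann for vertex cover on random graphs changes from linear to exponential running time when the number of covering marks drops below $x_b(c)N$. We determine rigorously how this change takes place. With one mark fewer than the first descent uses, the logarithm of the time is already of order $N^{1/3}\ln N$. At $x_b$ the time is linear with limiting probability $1/2$, and otherwise its logarithm is of order $N^{2/3}\ln N$. At a small distance $\epsilon$ below $x_b$ it is of order $N\epsilon^{2/3}\ln(1/\epsilon)$. Limit laws and amplitudes are explicit. We then allow selection weights that are non-decreasing in the degree, heuristics that inspect the component of the selected vertex and leave isolated vertices uncovered, and integer bounds that are additive over components. If the bound fails on some tree, the critical exponent is $2/r$, where $r$ is the least weight of a tree on which the heuristic errs. If there is no such tree, the transition is discontinuous.

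---

A complete search algorithm on a random problem typically meets two transitions. At the static one, solutions cease to exist. At the dynamical one, the first branch of the search stops finding them, and the running time becomes exponential. Once such a transition has been located, statistical physics asks for its order, its critical exponents and its finite-size scaling. It also asks which details of the algorithm affect them.

Following the analysis of satisfiability by Cocco and Monasson [2], Weigt and Hartmann [1] located the dynamical transition of a vertex-cover algorithm and estimated the exponential time beyond it. Later work treated restarts [3] and degree-dependent first descents [4]. Rigorous results on related backtracking algorithms include exponential lower bounds [5,6] and estimates of expected running times [7]. The closest study of criticality is by Deroulers and Monasson [8]. It concerns the success probability of the first descent for satisfiability, and leaves aside the time spent when that descent fails. We know of no earlier determination of the critical behavior of this time for vertex cover.

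In this letter we find it, first for the algorithm of [1] (Theorem 1) and then for a large family of heuristics and bounds (Theorems 3 and 4). The leading term of Theorem 1(a), at fixed $\epsilon$, agrees with an expansion of the annealed approximation in [1]. Our estimates also show that, slightly below the transition, drawing a new vertex in every call is exponentially slower than using one random order throughout (Theorem 2).

**The vertex-cover problem:** A vertex cover of a graph $H$ is a set of vertices meeting every edge, and $\mathrm{vc}(H)$ is its least size. We must decide whether $X$ covering marks suffice for the random graph $G=G_{N,c/N}$, with $c>0$ fixed. The solution time $T$ is the number of visited nodes of the backtracking tree.

"Whp" means with probability tending to one as $N\to\infty$. The positive constants $C,\gamma,\epsilon_0$, and those implicit in $O$ and $\Theta$, may depend on $c$ and on the algorithm. They do not depend on $N$ or $\epsilon$ unless we say so.

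We use the following classical facts [9].

- Whp all degrees of $G$ are at most $\ln N$.
- Each fixed tree $F$ occurs whp as $(\gamma_F+o(1))N$ components, with $\gamma_F>0$.
- Each fixed unicyclic graph (connected, with exactly one cycle) occurs as a component with probability bounded away from zero.
- For $c<1$, whp all components are trees or unicyclic. The number of edges in components with a cycle is bounded in probability, and $G$ is a forest with probability bounded away from zero.

**The algorithms:** We call the procedure of [1] WH. A call stops the search if all edges are covered, and otherwise returns if no marks remain. If neither happens, it draws a free vertex uniformly. When all neighbors of this vertex are covered, it tries *uncovered* and then *covered*. Otherwise it uses the opposite order, and omits *uncovered* if a neighbor is uncovered. As in the printed pseudocode, every call makes its own independent draw.

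The general family acts on the residual graph $H$:

```
procedure search(H, X)
  if b(H) > X then return;                      (the node is pruned)
  if H has no edge then stop;
  draw v with probability proportional to w_{deg v};
  make the following calls, in the order chosen by h:
    search(H - v, X - 1);                       (cover v)
    search(H - v - neighbors of v, X - deg v);  (uncover v)
```

Degrees refer to $H$, and draws are again independent. We assume:

- The *weights* satisfy $0\le w_0\le w_1=1\le w_2\le\cdots$. Degree-dependent weights were introduced in [4].
- The *heuristic* $h$ depends only on the isomorphism type of the component of $v$, rooted at $v$. It uncovers isolated vertices first.
- The *bound* $b$ is an integer-valued graph invariant, additive over components, with $0\le b\le \mathrm{vc}$. It *fails* on $F$ if $b(F)<\mathrm{vc}(F)$.

Neither $h$ nor $b$ has to be efficiently computable. Let $h_0$ be the rule "cover first unless isolated". WH has the same first descent as the choice $w\equiv1$, $h=h_0$, and we assign it $b=0$. For WH, we speak of residual graphs only at nodes where no free vertex has an uncovered neighbor.

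The *loss* of a branch from $H$ to $H'$ is the number of marks it spends plus $\mathrm{vc}(H')-\mathrm{vc}(H)$. It lies between zero and the number of marks spent, and at least one of the two branches has loss zero. The heuristic *errs* on $F$ if its first branch has positive loss for some $v\in F$. With $w(F)=\sum_{v\in F}w_{\deg v}$, put
$$
r=\min\{w(F): F\text{ a tree on which }h\text{ errs}\},\qquad
s=\min\{w(F): F\text{ a tree on which }b\text{ fails}\},
$$
where $\min\emptyset=\infty$. A tree with $j\ge2$ vertices has weight at least $j$, and its subtrees have no larger weight. Hence $r\ge3$ and $s\ge2$. Also, $s=2$ exactly when $b$ vanishes on the single edge $K_2$. For WH we have $r=3$ and $s=2$.

**The first descent:** Make all draws in advance, in the tree with unlimited budget, so that all budgets are coupled. Let $D$ be the number of marks used by the first descent, and let
$$d=D-X.$$
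If $d\le0$, then $T\le N+1$.

We say that the budget is *at distance $\epsilon$* if $d=(1+o(1))\epsilon N$ whp, where $\epsilon=\epsilon(N)$ is deterministic and $\epsilon N\to\infty$. Here $X$ may be deterministic, or it may depend on $G$ and the first descent, as in $X=D-\lceil\epsilon N\rceil$.

The *shortfall* of a node is $\mathrm{vc}(H)$ minus its budget. The node is uncoverable exactly when its shortfall is positive. By additivity of $b$,
$$
\text{budget}-b(H)\ \ge\ \#\{\text{components on which }b\text{ fails}\}-\text{shortfall}. \tag{1}
$$
For a node of the first descent, let $\Delta$ be the total loss of the remaining steps. These steps spend $\mathrm{vc}(H)+\Delta$ marks, so
$$
\text{shortfall}=d-\Delta. \tag{2}
$$
We must therefore locate the last $d$ units of loss. We will often use that the first descent spends at most one mark per edge.

For WH, label the vertices $N,N-1,\dots,1$ in the order of the first descent. The labeling is independent of $G$, so the residual graph $G_n$ on $\{1,\dots,n\}$ is a random graph of connectivity $\lambda=cn/N$. Vertex $i$ receives a mark exactly when it has a neighbor with a smaller label. These events are independent, with probabilities $1-(1-c/N)^{i-1}$. The central limit theorem gives
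$$
\frac{D-x_bN}{\sqrt N}\Rightarrow\sigma Z,\qquad x_b=1-\frac{1-e^{-c}}c,\qquad \sigma=\frac{1-e^{-c}}{\sqrt{2c}}, \tag{3}
$$
where $Z$ is standard normal and $x_b$ is the threshold of [1]. For fixed $\epsilon$, the budget $\lfloor(x_b-\epsilon)N\rfloor$ is thus at distance $\epsilon$.

Let $G_n$ have $m_n$ edges, of which $q_n$ are not isolated edges. Let $D_n$ and $\Delta_n$ be the marks spent and the loss incurred on $G_n$. Clearly $m_n-q_n\le D_n\le m_n$.

**Lemma 1.** *Let $n\ge N^{3/5}$ be deterministic, with $\lambda\le1/4$. Whp*
$$m_n=(1+o(1))\,n\lambda/2,\qquad q_n\le2n\lambda^2+\ln N .$$
*If $n\lambda^2\to\infty$, then whp $\Delta_n=\frac13n\lambda^2(1+O(\lambda)+o(1))$. For fixed $y>0$, $\Delta_{\lfloor yN^{2/3}\rfloor}$ converges in law to a Poisson variable of mean $c^2y^3/3$.*

*Proof.* Given one copy of a fixed connected graph, the expected number of copies overlapping it is $O(1)$, because each adds at least as many edges as vertices. Hence such subgraph counts have variance at most a constant times their mean. Since $q_n$ is at most twice the number of three-vertex paths, Chebyshev's inequality gives the first two estimates.

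Let $P_n$ count the three-vertex paths whose largest label is at an end. Its mean is $2\binom n3(c/N)^2\sim n\lambda^2/3$, and its variance is $O(n\lambda^2)$. Let $S_n$ count triangles and four-vertex subtrees, so that $\mathbb ES_n=O(n\lambda^3)$.

A tree component with at most three vertices contributes equally to $\Delta_n$ and $P_n$. In any other component, each edge and each three-vertex path lies in a subgraph counted by $S_n$. Each such subgraph contains three edges and at most three of the paths. Therefore $|\Delta_n-P_n|\le3S_n$, and Chebyshev's inequality gives the third estimate.

For $n=O(N^{2/3})$ we have $\mathbb ES_n\to0$, so $\Delta_n=P_n$ whp. In each factorial moment of $P_n$, tuples containing overlapping paths contribute $o(1)$: their union has a component with a cycle or with at least four vertices. Disjoint tuples give the Poisson moments. ∎

For a budget at small distance $\epsilon$, define
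$$
\lambda_*=(3c\epsilon)^{1/3},\qquad n_*=\frac{\lambda_*N}{c},\qquad \mu=\frac{n_*\lambda_*}{2N}=\frac12\Big(\frac{9\epsilon^2}{c}\Big)^{1/3}.
$$
Then $n_*\lambda_*^2/3=\epsilon N$. By Lemma 1 there are deterministic levels $n_-<n_+$ with
$$
n_\pm=n_*(1+O(\lambda_*)+o(1)),\qquad \Delta_{n_-}<d\le\Delta_{n_+}\quad\text{whp}. \tag{4}
$$

For general $w$ and $h$ the residual graph leaves the random-graph ensemble, but it can be controlled by comparison. Give the vertices independent exponential variables $E_v$ of mean one. Draw $v$, if it is still present, when the time integral of its current weight reaches $E_v$. This generates the first descent in continuous time. Let $R_t$ be the residual graph and $\Delta(t)$ the remaining loss. Degrees only decrease, so
$$
v\in R_t\quad\Longrightarrow\quad E_v>t\,w_{\deg_{R_t}v}. \tag{5}
$$
For real $a\ge2$, let $Q_a(t)$ count the edges of $R_t$ outside tree components of weight less than $a$. Thus $Q_2$ counts all edges, and $Q_3$ counts those that are not isolated.

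**Lemma 2.** *Let $t=t(N)\ge1$ be deterministic. The following hold whp.*

1. *$Q_a(t)\le C_aNe^{-at}$ if $Ne^{-at}\to\infty$, and $Q_a(t)=0$ if $Ne^{-at}\to0$.*
2. *If $Ne^{-2t}\to\infty$, the non-isolated vertices of $R_t$ have total weight $O(Ne^{-2t})$.*
3. *If $F$ is a fixed tree and $Ne^{-w(F)t}\to\infty$, then $(\gamma_F+o(1))Ne^{-w(F)t}$ components of $G$ isomorphic to $F$ are untouched at time $t$.*
4. *If $r<\infty$ and $Ne^{-rt}\to\infty$, then $\Delta(t)=\Theta(Ne^{-rt})$.*

*Proof.* For a fixed tree $F$, count its copies in $G$ on which $E_v>t\,w_{\deg_Fv}$ for all $v$. By (5), these include all copies in $R_t$. The count has mean $O(Ne^{-w(F)t})$, and the overlap argument of Lemma 1 bounds its variance in the same way.

An edge in a component with at least $\lceil a\rceil$ vertices lies in a subtree with exactly $\lceil a\rceil$ vertices. So each edge counted by $Q_a$ lies either in a copy of one of finitely many trees of weight at least $a$, or in a component that has a cycle and fewer than $\lceil a\rceil$ vertices. By (5), components of the latter kind contain $O(e^{-3t})$ edges in expectation. The inequalities of Chebyshev and Markov give part 1.

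By (5), a non-isolated vertex has weight at most $2+(E_v-2t)_+$. There are at most $2Q_2(t)$ such vertices. The sum of $(E_v-2t)_+$ over all $N$ vertices has mean $Ne^{-2t}$ and variance at most twice that. This gives part 2.

Given $G$, its components remain untouched independently, a copy of $F$ with probability $e^{-w(F)t}$. This gives part 3.

No loss occurs on tree components of weight less than $r$, so $\Delta(t)\le Q_r(t)$. Conversely, take a tree of weight $r$ and a vertex at which $h$ errs on it. Each untouched copy is first hit at that vertex with probability at least $1/r$, independently of the others. Parts 1 and 3 now give part 4. ∎

**The size of a subtree:** Near the transition, the relevant residual graphs consist mostly of isolated vertices and isolated edges. These offer two sources of entropy: marks can be wasted on isolated vertices, and each isolated edge can be covered in two ways. We write $\binom n{\le k}=\sum_{i\le k}\binom ni$, which is at most $(en/k)^k$ for $1\le k\le n$.

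**Lemma 3.** *Let $d\ge1$. Suppose a coverable node of the first descent has $n$ vertices and $m$ edges, of which $q$ are not isolated. Then*
$$\ln T\le m\ln2+\ln\binom n{\le k}+O(\ln N)$$
*with $k=m$, both for WH and for the general family. In the general family one may take $k=q$ if $b(K_2)=1$, and $k=0$ if $w_0=0$.*

*Proof.* The search reaches this node directly and ends inside its subtree. The node has budget at most $m$. For WH, a descendant is determined by its depth and by the steps at which marks were placed.

In the general family, an unpruned descendant is determined by three things: its depth, the at most $m$ choices made at non-isolated vertices, and the steps at which isolated vertices were covered. There are at most $m$ such steps, and none if $w_0=0$. If $b(K_2)=1$, each of the $m-q$ isolated edges has either cost a mark or still contributes one to $b$, so there are at most $q$ such steps. Every visited proper descendant is a child of an unpruned node. ∎

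In the next two lemmas, probabilities refer to the draws in the subtree of the given node.

**Lemma 4.** *Let $w_0>0$, and let $k\ge1$ and $B\ge6$ be integers. Suppose a visited uncoverable node has budget greater than $b(H)+k$ and at least $n'$ isolated vertices. Suppose its other vertices have total weight at most $w_0W$, where $2B\max(k,W)\le n'$. Then, with probability at least $1/28$, its subtree has at least $\frac12(B/e)^k$ visited nodes. This also holds for WH.*

*Proof.* Consider paths of length at most $kB$ on which only isolated vertices are drawn. On such a path, the next draw is isolated with conditional probability at least
$$\frac{n'/2}{n'/2+W}\ge\frac B{B+1}.$$
By thinning, we may declare nodes *open* independently with probability $B/(B+1)$, so that every path of open nodes from the root of the subtree draws only isolated vertices.

Keep the paths that consist of $k$ blocks of $B$ steps, choose *cover* exactly once per block, and draw only at open nodes. They spend $k$ marks and leave $b$ unchanged, so they are all visited.

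Their number $Y_k$ is generation $k$ of a Galton–Watson process. Its offspring number is at most $B$ and has mean $\nu=B(1+1/B)^{-B}\ge B/e>2$. The offspring variance is therefore at most $B\nu$, and
$$\frac{\mathbb EY_k^2}{(\mathbb EY_k)^2}\le1+\frac{B}{\nu-1}\le1+2e<7 .$$
The Paley–Zygmund inequality gives $\mathbb P(Y_k\ge\nu^k/2)\ge1/28$. ∎

The next lemma adapts an idea of Jia and Moore [6]: a small obstruction stays unnoticed while the search branches elsewhere. Estimating a tree by a random path goes back to Knuth [10].

**Lemma 5.** *In the general family, suppose a visited node has shortfall between $1$ and $\delta$. Suppose it has $m$ isolated edges and $k$ components isomorphic to a fixed graph $F$ on which $b$ fails. For $\theta>0$ and an integer $j\ge1$, let*
$$\pi=\mathbb P\big[\mathrm{Bin}(k,e^{-\theta w(F)})\ge\delta\big]-\mathbb P\big[\mathrm{Bin}(m,1-e^{-2\theta})<j\big].$$
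*If $\pi>0$, the subtree has at least $\pi2^{j-1}$ visited nodes with probability at least $\pi/(2-\pi)$. In particular, if $m\to\infty$ and $\delta=o(k)$, it has whp at least $2^{(1-o(1))m}$ visited nodes.*

*Proof.* Follow a random path. When the drawn vertex lies on an isolated edge, toss a fair coin. Otherwise take a fixed branch of loss zero. The shortfall stays constant along this path.

Run the path in continuous time up to $\theta$. Each copy of $F$ is first touched at rate $w(F)$, each isolated edge at rate $2$, and distinct components are independent. With probability at least $\pi$, at least $j$ coins are tossed while $\delta$ copies of $F$ remain untouched. By (1), no node is pruned up to then.

Given all draws in the tree, let $Y$ be the probability that the path makes $j$ tosses at unpruned nodes. Different coin sequences lead to different nodes, so at least $2^jY$ nodes are visited. From $\mathbb EY\ge\pi$ and $Y\le1$ we get $\mathbb P(Y\ge\pi/2)\ge\pi/(2-\pi)$.

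For the last assertion take $j=\lfloor(1-2e^{-2\theta})m\rfloor$. Then $\pi\to1$ for every fixed $\theta\ge1$, and $\theta$ can be arbitrarily large. ∎

**The backtracking time at the transition:** We now combine the descent with these estimates.

**Theorem 1.** *For WH and every $c>0$ the following hold.*

*(a) At distance $\epsilon\le\epsilon_0$, whp*
$$\ln T=(1+o(1))\,\frac N6\Big(\frac{9\epsilon^2}c\Big)^{1/3}\Big[\ln\frac1\epsilon+O(1)\Big].$$

*(b) If $X=D-d$ with $d\ge1$ fixed, then*
$$\frac{\ln T}{N^{1/3}\ln N}\Rightarrow\frac16\Big(\frac9c\Big)^{1/3}\Gamma_d^{2/3},$$
*where $\Gamma_d$ is a sum of $d$ independent exponential variables of mean one.*

*(c) If $X=\lfloor x_bN-y\sqrt N\rfloor$ with $y\in\mathbb R$ fixed, then $\mathbb P(T\le N+1)\to\mathbb P(\sigma Z+y\le0)$ and*
$$\frac{\ln T}{N^{2/3}\ln N}\Rightarrow\frac1{12}\Big(\frac9c\Big)^{1/3}(\sigma Z+y)_+^{2/3}.$$

*Proof.* Let $n\ge N^{3/5}$ be deterministic, with $\lambda$ below a small constant, and put $\Phi(n)=\frac12n\lambda\ln(1/\lambda)$. We claim that whp, simultaneously for all $1\le d\le n\lambda^2+\ln N$,
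$$
\begin{aligned}
\Delta_n\ge d&\ \Longrightarrow\ \ln T\le(1+o(1))\Phi(n)+Cn\lambda,\\
\Delta_n<d&\ \Longrightarrow\ \ln T\ge(1-o(1))\Phi(n)-Cn\lambda .
\end{aligned}\tag{6}
$$
The first line follows from (2) and Lemmas 1 and 3.

For the second line, put $J=\lceil\ln N\rceil$. The nodes of the first descent at levels $n,n-1,\dots,n-J+1$ are uncoverable. They have positive budget, so they are visited. Each draws an isolated vertex independently with probability at least $1-\lambda$, so whp at least $J/2$ of them do. Their second children satisfy Lemma 4 with
$$k=D_n-\lceil n\lambda^2\rceil-3J,\qquad n'=n/2,\qquad W=2m_n,\qquad B=\lfloor1/(5\lambda)\rfloor .$$
Given $G$ and the first descent, these subtrees are independent, and the events constructed in Lemma 4 do not involve $d$. Whp one of them occurs. Since $k=\frac12n\lambda(1+O(\lambda)+o(1))$, this proves (6).

Part (a) follows by applying (6) at the levels $n_\pm$ of (4).

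For (b) and (c), let $n_d=\min\{n:\Delta_n\ge d\}$ when $d\ge1$. In (b), the Poisson limit of Lemma 1 gives $c^2n_d^3/(3N^2)\Rightarrow\Gamma_d$. In (c), equation (3) gives $d/\sqrt N\Rightarrow\sigma Z+y$. There $T\le N+1$ if $d\le0$, so we work on the event $d\ge1$.

Outside an event of arbitrarily small probability, $n_d/N^\beta$ lies in a compact subset of $(0,\infty)$, with $\beta=2/3$ in (b) and $\beta=5/6$ in (c). Cover this set by a finite geometric grid whose ratio is close to one. In (c), Lemma 1 at the grid points and the monotonicity of $\Delta_n$ give $c^2n_d^3/(3N^2d)\to1$ in probability. In both cases, (6) applies at the two grid points enclosing $n_d$. Since $\lambda\to0$, refining the grid gives $\ln T/\Phi(n_d)\to1$ in probability. Substituting $n_d$ yields both limit laws. ∎

Part (b) shows that improving the first cover by a single vertex already takes stretched-exponential time.

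The leaf count in [1] treats all nodes at a given depth as covers of one random subgraph. This is correct when all branches use the same vertex order, whereas the pseudocode draws anew in every call. The two versions turn out to have different exponents.

**Theorem 2.** *Modify WH so that all branches follow one uniformly random vertex order. At a fixed distance $\epsilon\le\epsilon_0$, whp*
$$\ln T=\frac N6\Big(\frac{9\epsilon^2}c\Big)^{1/3}\Big[\ln\frac1\epsilon-\frac32\ln\ln\frac1\epsilon+O(1)\Big].$$
*For all sufficiently small fixed $\epsilon$, this version is therefore exponentially faster than WH.*

*Proof.* The law of the first descent is unchanged. Take $n=n_\pm$, and put $m=n\lambda/2$ and $L=\ln(1/\lambda)$. The budget at level $n$ is $X_n=D_n-d=m(1+O(\lambda))$.

Let $H_\kappa$ be the graph on the $\kappa n$ largest labels of $G_n$. By Chebyshev's inequality on a finite grid and monotonicity, whp it has $\kappa^2m+O(\lambda m)$ edges for all $\kappa$. All but $q_n=O(\lambda m)$ of them are isolated.

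The nodes $\kappa n$ steps below level $n$ are distinct covers of $H_\kappa$ with at most $X_n$ vertices. If $H_\kappa$ has $j$ isolated edges and $\kappa\ge\lambda$, their number is at most
$$2^j\binom{\kappa n}{\le X_n-j}\le2^j(\kappa/\lambda)^{X_n-j}e^{n\lambda}.$$
Here we used $\binom a{\le k}\le z^{-k}e^{za}$ with $z=\lambda/\kappa\le1$. The logarithm of this bound is at most
$$m\,[L+\ln\kappa-\kappa^2L+O(1)]\le m\,[L-\tfrac12\ln L+O(1)].$$
For $\kappa<\lambda$ there are only $2^{\kappa n}=e^{O(m)}$ assignments. Since the search ends below level $n_+$, this proves the upper bound.

Level $n_-$ is uncoverable, so every cover of $H_\kappa$ with fewer than $X_n$ vertices is visited. Take $\kappa=L^{-1/2}$, up to rounding, and fix a cover by choosing one end of each edge. We may add any $k=m(1-1/L+O(\lambda))$ of the other vertices, of which there are at least $\kappa n/2$. This gives at least $(\kappa n/2k)^k$ nodes, whose logarithm is $m[L-\frac12\ln L+O(1)]$.

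Finally, $m=\mu N(1+O(\lambda))$ and $L=\frac13\ln(1/\epsilon)+O(1)$. ∎

**Other heuristics and bounds:** The exponent $2/3$ is a ratio of two graph sizes. An edge has two vertices, and the smallest mistake of WH needs three. The next theorem extends this rule to the general family.

**Theorem 3.** *Let $c>0$, and let $(w,h,b)$ belong to the general family, with $s<\infty$. At distance $\epsilon\le\epsilon_0$, the following hold whp.*

*(a) If $r<\infty$ and $N\epsilon^{s/r}\to0$, then $T\le2N+1$.*

*(b) If $r<\infty$ and $N\epsilon^{s/r}\to\infty$, then*
$$
\ln T=\begin{cases}\Theta\big(N\epsilon^{2/r}\ln(1/\epsilon)\big)&\text{if }s=2\text{ and }w_0>0,\\[2pt]
\Theta\big(N\epsilon^{2/r}\big)&\text{otherwise.}\end{cases}
$$

*(c) If $r=\infty$, then $\ln T=\Theta(N)$, with constants independent of $\epsilon$.*

*Proof.* For $r<\infty$, define $t_1<t_2$ by $e^{-rt_1}=A\epsilon$ and $e^{-rt_2}=\epsilon/A$. For a large constant $A$ and small $\epsilon_0$, Lemma 2 gives $\Delta(t_1)\ge d>\Delta(t_2)$ whp.

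(a) Whp $Q_s(t_1)=0$, so $b=\mathrm{vc}$ on every induced subgraph of $R_{t_1}$. The node at time $t_1$ is coverable, and every uncoverable node below it is pruned at once.

(b) At time $t_1$, Lemma 2 gives $m=O(N\epsilon^{2/r})$ and $q=O(N\epsilon^{3/r})$. Lemma 3 yields both upper bounds, since $\epsilon^{3/r}\ln(1/\epsilon)=O(\epsilon^{2/r})$.

For the lower bound, let $u$ be the first uncoverable node of the first descent, and let $u'$ be its second child. The node $u$ is entered between $t_1$ and $t_2$. If $\Lambda$ is the maximum degree of $R_{t_1}$, both nodes have shortfall between $1$ and $2\Lambda$.

Choose a tree $F$ of weight $s$ on which $b$ fails. By Lemma 2 at time $t_2$, both nodes contain at least $\gamma N\epsilon^{2/r}$ isolated edges and $k\ge\gamma N\epsilon^{s/r}$ components isomorphic to $F$. Moreover $\Lambda=o(k)$, as we see by passing to subsequences:

- If $\epsilon\ge N^{-r/(2s)}$, then $k\ge\gamma\sqrt N$ and $\Lambda\le\ln N$.
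- Otherwise $Ne^{-3st_1}=O(N^{-1/2})$. Then $Q_{3s}(t_1)=0$ and $\Lambda<3s$, while $k\to\infty$.

By (1), $u$ is not pruned, so $u'$ is visited. The draws in the subtree of $u'$ are fresh given $G$ and the first descent. Lemma 5 gives $\ln T\ge\gamma N\epsilon^{2/r}$.

Now let $s=2$ and $w_0>0$. During $[t_2,t_2+1]$ the first descent draws whp more than $\ln N$ isolated vertices of $G$, since the number of such draws is binomial given $G$, with mean at least $\gamma N\epsilon^{1/r}$. Throughout this interval, Lemma 2 and $w_0\le1$ provide:

- at least $\gamma N\epsilon^{1/r}$ isolated vertices;
- at least $m=\lceil\gamma N\epsilon^{2/r}\rceil$ untouched isolated edges of $G$, on each of which $b$ fails;
- total weight $O(N\epsilon^{2/r})$ on the non-isolated vertices.

Shortfalls are at most $d$, and $d\le m/3$ for small $\epsilon_0$. By (1), the first descent is not pruned up to time $t_2+1$. The second children of the nodes drawing those isolated vertices satisfy Lemma 4 with $k=\lfloor m/2\rfloor$ and $B=\Theta(\epsilon^{-1/r})$. Their subtrees are conditionally independent, so whp $\ln T\ge\gamma N\epsilon^{2/r}\ln(1/\epsilon)$.

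(c) Fix $t_0\ge1$ with $ce^{-t_0}<1$. By (5), all edges of $R_{t_0}$ lie in the subgraph induced by $\{v:E_v>t_0\}$, which is a subcritical random graph. Losses occur only in components with a cycle, so $\Delta(t_0)$ is bounded in probability. Since $d\to\infty$, the node $u$, possibly the root, is whp entered by time $t_0$.

Then $u$ and $u'$ contain at least $\gamma N$ isolated edges and $\gamma N$ components isomorphic to $F$. Their shortfalls are at most $d+\ln N\le2\epsilon_0N$. If $\epsilon_0<\gamma e^{-s}/4$, the node $u$ is not pruned, and Lemma 5 applies at $u'$ with $\theta=1$, $j=\lfloor\gamma N/2\rfloor$ and $\pi\to1$. The upper bound is $T\le2^{N+1}$. ∎

Three examples show the range of the theorem.

- The rule $h_0$ errs on a three-vertex path, so $r=2+w_2$. The weights $w_j=j^\alpha$ with $\alpha\ge0$ give the exponent $2/(2+2^\alpha)$. Every value in $(0,2/3]$ thus occurs, and no larger one can occur since $r\ge3$.
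- With uniform weights, the rule "uncover first exactly when the degree is at most one" first errs at the center of a five-vertex path. Its exponent is $2/5$.
- A heuristic that treats tree components optimally, for instance by dynamic programming, has a discontinuous transition.

For the first descent of WH, we can also find the amplitude and treat bounds that are exact on all trees.

**Theorem 4.** *In the general family take $w\equiv1$, $h=h_0$ and $b(K_2)=1$. Let $X=\lfloor(x_b-\epsilon)N\rfloor$, with $0<\epsilon\le\epsilon_0(c)$ fixed.*

*(a) If $b$ fails on some tree, then whp*
$$\ln T=\frac{N\ln2}2\Big(\frac{9\epsilon^2}c\Big)^{1/3}\Big[1+O\Big(\epsilon^{1/3}\ln\frac1\epsilon\Big)\Big],$$
*where the implicit constant does not depend on $b$.*

*(b) If $b$ is exact on trees but fails on some unicyclic graph, then the events $T\le2N+1$ and $T\ge2^{\mu N/4}$ both have probability bounded away from zero as $N\to\infty$.*

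*(c) If $b$ is exact on trees and on unicyclic graphs, then whp $T\le2N+1$.*

*Proof.* Since $X$ is deterministic, the first uncoverable node $u$ of the first descent is determined by $G$ and the draws above it. Its subtree therefore has fresh draws. By (4), whp its level lies in $[n_-,n_+)$. Its shortfall is then exactly one, because each step spends at most one mark.

The node $u$ has at least $m_{n_-}-q_{n_+}=\mu N(1+O(\lambda_*))$ isolated edges. It also contains every component of $G$ whose labels are all at most $n_-$. For fixed $\epsilon$, these include whp linearly many copies of any given tree. With probability bounded away from zero, they include any given unicyclic graph.

The last assertion of Lemma 5 now gives the lower bound in (a). The upper bound is Lemma 3 at level $n_+$, with $k=q_{n_+}=O(n_*\lambda_*^2)$.

For the exponential event in (b), use Lemma 5 with $k=\delta=\theta=1$ and $j=\lfloor\mu N/2\rfloor$. Here $F$ is a unicyclic graph on which $b$ fails, and $\pi\to e^{-w(F)}>0$.

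Finally, $G_{n_+}$ is subcritical. It is a forest with probability bounded away from zero, and whp its components are trees or unicyclic. On the first event in case (b), and on the second in case (c), $b$ is exact on all its induced subgraphs. Then $T\le2N+1$ as in Theorem 3(a). ∎

The size of a maximum matching is a bound of type (b): it is exact on trees by König's theorem and fails on a triangle. The resulting coexistence of linear and exponential runs resembles the one found for coloring in [6].

**Conclusion and outlook:** We have determined the solution time of the Weigt–Hartmann algorithm from one missing mark, through the critical window of $\sqrt N$ marks, to the start of the exponential phase. The two ways of improving the algorithm proposed in [1] affect this region quite differently.

(i) The weights and the heuristic fix the critical exponent $2/r$, provided that the bound fails on some tree. Avoiding mistakes on small trees makes the onset of exponential time steeper, and avoiding them on all trees makes it discontinuous.

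(ii) A bound that fails on some tree cannot change this exponent. It can remove the logarithm, and for $s>r$ it keeps the time linear while $d\ll N^{1-r/s}$. For the original first descent, all such bounds with $b(K_2)=1$ even share the same leading amplitude. Among bounds with $b(K_2)=1$, the phase in which the time is whp linear extends below $x_b$ exactly when the bound is exact on all trees and unicyclic graphs.

For general $w$ and $h$ we measured the distance from the random value $D$. We have not proved that $D/N$ always converges. Whenever it converges in probability, Theorem 3 describes the onset at its limit. Weights that decrease with the degree, as in leaf removal, lie outside our family, as do algorithms that solve components separately. Their critical behavior is not settled here.

**References**

[1] M. Weigt and A. K. Hartmann, Phys. Rev. Lett. **86**, 1658 (2001).

[2] S. Cocco and R. Monasson, Phys. Rev. Lett. **86**, 1654 (2001).

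[3] A. Montanari and R. Zecchina, Phys. Rev. Lett. **88**, 178701 (2002).

[4] M. Weigt, *Dynamics of heuristic optimization algorithms on random graphs*, Eur. Phys. J. B **28**, 369 (2002).

[5] D. Achlioptas, P. Beame and M. Molloy, J. Comput. Syst. Sci. **68**, 238 (2004).

[6] H. Jia and C. Moore, *How much backtracking does it take to color random graphs? Rigorous results on heavy tails*, arXiv:cond-mat/0412489.

[7] N. Bourgeois, R. Catellier, T. Denat and V. Th. Paschos, *Average-case complexity of a branch-and-bound algorithm for maximum independent set, under the $\mathcal G(n,p)$ random model*, arXiv:1505.04969.

[8] C. Deroulers and R. Monasson, *Critical behaviour of combinatorial search algorithms, and the unitary-propagation universality class*, arXiv:cond-mat/0405319.

[9] B. Bollobás, *Random Graphs*, 2nd ed. (Cambridge University Press, 2001).

[10] D. E. Knuth, *Estimating the efficiency of backtrack programs*, Math. Comp. **29**, 121 (1975).
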